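\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Does Noise Compensation Determine the Noise Level in Implicit Surface Fitting?}
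\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the noise-compensated moment matrix of RAIN-FIT identifies an unknown noise level. Points on an algebraic hypersurface of degree $d$ in $\R^n$, $n\ge2$, are observed with centered additive noise. The noise law is known up to scale and has a nonsingular covariance and $2d+1$ moments. We prove that the matrix identifies the level and the surface, for every bounded sampling law that determines the surface without noise, if and only if an explicit matrix of noise cumulants is positive semidefinite. For noise with an exponential moment, this holds in all degrees exactly when the noise is self-decomposable. Gaussian, Laplace and logistic noise qualify, whereas uniform noise fails in every degree $d\ge2$. When the condition holds, the level is found by bisection. When it fails, an open set of sampling laws is confused with other surfaces, but one further order of moments restores identification for generic surfaces and sampling laws. Both resulting estimators converge almost surely, and at the parametric rate if the noise has $4d+2$ moments.
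\end{abstract}

\section{Introduction}

Implicit surface fitting describes a point cloud by an equation, which can be read from the null space of a moment matrix. Noise biases this matrix, and the bias can be removed if the noise distribution is known. In practice the shape of that distribution is often easier to specify than its scale, so the noise level has to be learned together with the surface.

\subsection{Related Works}

RAIN-FIT, due to Sleem, Kiani and Lagoa \cite{rainfit}, compensates for a general noise law. It estimates the noise level by searching for the value that makes the compensated matrix closest to singular. Its convergence theorem takes the noise parameter as given, and the search is supported by an experiment on a cubic surface with uniform noise.

For Gaussian noise, a search of this kind is well understood. Lindsay \cite{lindsay} estimated the common variance of a normal mixture by the first zero of a compensated Hankel determinant. Kukush, Markovsky and Van Huffel \cite{kmv} treated quadrics. Usevich and Markovsky \cite{um} treated algebraic hypersurfaces and proved uniqueness of the zero of the smallest eigenvalue. Gonz\'alez-Sanz et al.\ \cite{gmss} estimate general algebraic sets when the Gaussian covariance is known. However, these results do not say which property of the Gaussian law makes the search work.

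A different line of work uses the whole characteristic function of the data to handle unknown noise with independent coordinates \cite{gll,cmg}. It does not describe what the finitely many entries of a moment matrix can identify. This leaves a basic question about RAIN-FIT: for which noise laws does its matrix contain the noise level at all?

\subsection{Key Contributions}

We answer this question for monomial features of degree at most $d$ and for any centered noise with nonsingular covariance and $2d+1$ moments. The coordinates of the noise may be dependent.

Theorem~\ref{thm:main} gives a necessary and sufficient condition: a matrix $\bH_d$ of noise cumulants must be positive semidefinite. If it is, the smallest eigenvalue of the compensated matrix has exactly one zero for every data set. If it is not, different irreducible surfaces, sampled with densities and observed at different noise levels, produce identical population matrices at every trial level. This happens on an open set, and no rule based on those matrices can avoid it. Theorem~\ref{thm:sd} shows that noise with an exponential moment satisfies the condition in all degrees exactly when it is self-decomposable. The uniform noise used in \cite{rainfit} already violates it for conics.

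We then find the exact cost of a repair. For a generic surface and sampling law, appending one block of rows to the matrix removes all false solutions, whatever the noise law (Theorem~\ref{thm:repair}). Generic identification therefore needs moments of order exactly $2d$ if $\bH_d\succeq0$, and exactly $2d+1$ otherwise. Theorem~\ref{thm:conv} proves convergence of the corresponding estimators, whose cost is linear in the sample size.

\textbf{Notation:} $\cP_m$ is the space of real polynomials of degree at most $m$ on $\R^n$, and $p_{[k]}$ is the homogeneous part of degree $k$ of $p$. A polynomial is identified with its coefficient vector, and a measure $\mu$ with the functional $\mu(p)=\int p\,d\mu$. Multi-indices are denoted by $\alpha,\beta$. For a linear functional $\ell$, we put $\bM_k[\ell]=[\ell(\bx^{\alpha+\beta})]_{|\alpha|,|\beta|\le k}$. The smallest eigenvalue and singular value are $\lambda_{\min}$ and $\sigma_{\min}$. Euclidean and Frobenius norms are written $\|\cdot\|$. Throughout, $n\ge2$ and $d\ge1$.

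\section{Noise Level Learning}

We observe $L$ independent copies of
\[
\by=\bx+\theta\bxi ,
\]
where $\bx$ and $\bxi$ are independent and the level $\theta\ge0$ is unknown. The following assumption is in force throughout.

\begin{assumption}\label{as:noise}
The law of $\bxi$ is known. It has mean zero, covariance $\bS\succ0$, and finite moments of order $2d+1$.
\end{assumption}

The unknown law $\mu$ of $\bx$ is called the \emph{design}. It is \emph{admissible} if it has compact support and $\bM_d[\mu]$ has a one-dimensional null space. A unit null vector $g$ is then the equation of the surface. No nonzero $p\in\cP_{d-1}$ vanishes on the support, since $p$ and $x_1p$ would both be null vectors. In particular, $\deg g=d$.

A design is \emph{regular} if, for some irreducible $g$ of degree $d$, it has compact support in $\{g=0,\ \nabla g\ne0\}$ and a density with respect to surface measure. The common zeros of two coprime polynomials have dimension at most $n-2$. Hence only multiples of $g$ vanish on the support of a regular design, and regular designs are admissible.

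\subsection{Compensation at a Trial Level}

Let $\kappa_\alpha$ be the joint cumulants of $\bxi$, and let $T_\tau p(\bx)=\EX[p(\bx+\tau\bxi)]$. On $\cP_{2d+1}$ these operators are invertible and commute, and
\begin{equation}\label{eq:T}
T_{\tau,\theta}:=T_\theta T_\tau^{-1}
=\exp\Big(\sum_{2\le|\alpha|\le 2d+1}(\theta^{|\alpha|}-\tau^{|\alpha|})\,\kappa_\alpha\frac{\partial^\alpha}{\alpha!}\Big).
\end{equation}
With $\Delta=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$, this gives
\begin{equation}\label{eq:Texp}
T_{\tau,\theta}=I+\tfrac12(\theta^2-\tau^2)\Delta+(\text{derivatives of order at least }3).
\end{equation}

Let $P$ be the law of $\by$ or the empirical law of a data set. Define
\[
\ell_\tau=P\circ T_\tau^{-1},\qquad \bM(\tau)=\bM_d[\ell_\tau],\qquad \lambda(\tau)=\lambda_{\min}(\bM(\tau)).
\]
We add hats when $P$ is empirical. Then $\hat\bM(\tau)$ is the RAIN-FIT matrix at the trial level $\tau$. For any $P$ and any two levels,
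\begin{equation}\label{eq:flow}
\ell_\tau=\ell_\theta\circ T_{\tau,\theta}.
\end{equation}
For the law of $\by$ and the true level $\theta$, we have $\ell_\theta=\mu$, so $\lambda(\theta)=0$.

The function $\bM(\cdot)$ determines, and is determined by, the moments of $\by$ up to order $2d$. We call two pairs $(\mu,\theta)$ and $(\mu',\theta')$ with admissible designs \emph{twins} if they have the same $\bM(\cdot)$ and $\theta\ne\theta'$. If there are no twins, then $\bM(\cdot)$ determines $\theta$, and the null space of $\bM(\theta)$ determines the surface.

\begin{problem}
Characterize the noise laws for which there are no twins. For the other laws, find how many further moments are needed.
\end{problem}

\subsection{Challenges of a Singular Value Search}\label{sec:challenge}

Singularity of $\bM(\tau)$ alone never characterizes the true level. For an admissible design, the second smallest eigenvalue of $\bM(\theta)$ is positive. For large $\tau$, the block
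\begin{equation}\label{eq:block}
[\ell_\tau(x_ix_j)]_{i,j}=[P(x_ix_j)]_{i,j}-\tau^2\bS
\end{equation}
is negative definite. Since $n\ge2$, the second smallest eigenvalue of $\bM(\tau)$ is then negative. It therefore vanishes at some $\tau>\theta$, where $\sigma_{\min}$ has a second global minimum.

This false solution is removed by requiring $\bM(\tau)\succeq0$, as is done for Gaussian noise \cite{um}, provided $\lambda$ has no zero other than $\theta$. The next section decides when that is so.

\section{Identification Criterion}

\subsection{Motivation}

\begin{example}\label{ex:circle}
Let $\bxi$ be uniform on $[-1,1]^2$. Each coordinate has second cumulant $1/3$ and fourth cumulant $-2/15$. Sample the circle of radius $r$ about the origin with angular density $(1+c\cos4\varphi)/(2\pi)$. By symmetry, the cumulants of $\by$ up to order five are determined by
\[
\kappa_{20}(\by)=\frac{r^2}{2}+\frac{\theta^2}{3},\qquad
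\kappa_{22}(\by)=-\frac{r^4(2+c)}{16},\qquad
\kappa_{40}(\by)+\kappa_{22}(\by)=-\frac{r^4}{2}-\frac{2\theta^4}{15}.
\]
The choices $(r^2,\theta^2,c)=(6,11,-7/9)$ and $(4,14,3/4)$ both give the values $20/3$, $-11/4$ and $-512/15$. Circles of radii $\sqrt6$ and $2$ thus have the same matrix $\bM(\tau)$ for every $\tau$.
\end{example}

\subsection{Condition on the Noise Distribution}

Define
\begin{equation}\label{eq:H}
\bH_d=\big[\,(|\alpha|+|\beta|)\,\kappa_{\alpha+\beta}\,\big]_{1\le|\alpha|,|\beta|\le d}.
\end{equation}
Note that $\bH_1=2\bS\succ0$ and that $\bH_d$ is a principal submatrix of $\bH_{d+1}$. The first lemma is a truncated form of Schoenberg's argument for exponentiating a conditionally positive kernel \cite{schoenberg}.

\begin{lemma}\label{lem:sos}
Suppose $\bH_d\succeq0$ and $0\le\tau<\theta$. For every nonzero $p\in\cP_d$, the polynomial $T_{\tau,\theta}(p^2)$ is a positive constant plus a sum of squares of elements of $\cP_d$. Consequently, for every $P$,
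\begin{equation}\label{eq:mono}
\bM(\theta)\succeq0\quad\Longrightarrow\quad\bM(\tau)\succ0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $T=T_{\tau,\theta}=e^{k(\partial)}$ as in \eqref{eq:T}, with $k_\alpha=(\theta^{|\alpha|}-\tau^{|\alpha|})\kappa_\alpha$. For $1\le|\alpha|,|\beta|\le d$,
\[
k_{\alpha+\beta}=\int_\tau^\theta u^{|\alpha|}\,(\bH_d)_{\alpha\beta}\,u^{|\beta|}\,\frac{du}{u},
\]
so the matrix $[k_{\alpha+\beta}]$ is positive semidefinite. Hence
\[
B(\mathbf s,\mathbf t):=\sum_{1\le|\alpha|,|\beta|\le d}k_{\alpha+\beta}\frac{\mathbf s^\alpha\mathbf t^\beta}{\alpha!\,\beta!}=\sum_i c_i(\mathbf s)c_i(\mathbf t)
\]
for finitely many real polynomials $c_i$ without constant term.

The difference $k(\mathbf s+\mathbf t)-k(\mathbf s)-k(\mathbf t)-B(\mathbf s,\mathbf t)$ contains only terms of degree above $d$ in $\mathbf s$ or in $\mathbf t$. As differential operators, these annihilate $p(\bx)p(\bx')$. With $q=Tp$, the Leibniz rule therefore gives
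\begin{align*}
T(p^2)(\bx)&=e^{k(\partial_{\bx}+\partial_{\bx'})}\,p(\bx)p(\bx')\big|_{\bx'=\bx}
=e^{B(\partial_{\bx},\partial_{\bx'})}\,q(\bx)q(\bx')\big|_{\bx'=\bx}\\
&=\sum_{m\ge0}\frac1{m!}\sum_{i_1,\dots,i_m}\big(c_{i_1}(\partial)\cdots c_{i_m}(\partial)\,q(\bx)\big)^2 .
\end{align*}
For $m=\deg p$, only the linear parts of the $c_i$ contribute, and $q_{[m]}=p_{[m]}$. That term is the constant
\begin{equation}\label{eq:const}
\frac{(\theta^2-\tau^2)^m}{m!}\,(\partial_{\bx}^\top\bS\,\partial_{\bx'})^m\,p_{[m]}(\bx)\,p_{[m]}(\bx'),
\end{equation}
which is positive because $\bS\succ0$. Finally, $\ell_\tau(p^2)=\ell_\theta(T(p^2))$ by \eqref{eq:flow}, and $\ell_\theta(1)=1$. This proves \eqref{eq:mono}.
\end{proof}

The matrix $\bH_d$ also controls the direction in which $\lambda$ crosses zero. For $g$ of degree $d$, set
\[
\mathbf j(\bx)=\Big(\theta^{|\alpha|}\frac{\partial^\alpha g(\bx)}{\alpha!}\Big)_{1\le|\alpha|\le d},\qquad
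S_{g,\theta}=\mathbf j^\top\bH_d\,\mathbf j,\qquad
Q_g=\nabla g_{[d]}^\top\,\bS\,\nabla g_{[d]} .
\]
For $\theta>0$, the leading form of $S_{g,\theta}$ is $2\theta^2Q_g\ne0$. For an admissible design with equation $g$, let $s_\mu(\theta)=\mu(S_{g,\theta})$. This is a polynomial in $\theta$, and
\begin{equation}\label{eq:small}
s_\mu(\theta)=2\theta^2\mu(\nabla g^\top\bS\nabla g)+O(\theta^3)
\end{equation}
is positive for small $\theta>0$.

\begin{lemma}\label{lem:slope}
For an admissible design and a true level $\theta>0$, the function $\lambda$ is smooth near $\theta$, and $\lambda'(\theta)=-s_\mu(\theta)/\theta$. If $\bH_d\succeq0$, then $s_\mu(\theta)>0$.
\end{lemma}

\begin{proof}
The eigenvalue $\lambda(\theta)=0$ is simple, with unit eigenvector $g$. By \eqref{eq:T},
\[
-\theta\lambda'(\theta)=\mu\Big(\sum_\alpha|\alpha|\,\theta^{|\alpha|}\kappa_\alpha\frac{\partial^\alpha(g^2)}{\alpha!}\Big).
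\]
Expand by the Leibniz rule. Terms with an undifferentiated factor $g$ vanish on the support, and the others sum to $S_{g,\theta}$. If $\bH_d\succeq0$, then $S_{g,\theta}$ is a nonzero sum of squares of elements of $\cP_{d-1}$. Its integral is positive by admissibility.
\end{proof}

\subsection{Construction of Twins}

A singular positive semidefinite moment matrix need not come from a measure. We show that it does near a regular design. For $m\ge d$, let $\cZ_m$ be the set of pairs $(g,\ell)$ such that $\|g\|=1$, $\deg g=d$, and $\ell$ is a linear functional on $\cP_m$ that vanishes on $g\cP_{m-d}$. It is a vector bundle over an open subset of a sphere, and hence a smooth semialgebraic manifold.

\begin{lemma}\label{lem:real}
Let $\mu$ be regular with equation $g$. If $(h,\ell)\in\cZ_m$ is sufficiently close to $(g,\mu)$ and $\ell(1)=1$, then $\ell$ agrees on $\cP_m$ with a regular design whose equation is $h$.
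\end{lemma}

\begin{proof}
Every $h\in\cP_d$ near $g$ is irreducible, since otherwise a limit of normalized factors would factor $g$. For $\bx$ on the surface near the support of $\mu$, the implicit function theorem gives a unique small $t$ with $h(\bx+t\nabla g(\bx))=0$. The map $\bx\mapsto\bx+t\nabla g(\bx)$ tends to the identity in $C^1$ as $h\to g$. It therefore carries $\mu$ to a regular design $\mu_h$ with equation $h$, whose moments tend to those of $\mu$.

Choose a complement $\mathcal W$ of $g\cP_{m-d}$ in $\cP_m$ with $1\in\mathcal W$. For $h$ near $g$, it is also a complement of $h\cP_{m-d}$. The form $\mu(pq)$ is positive definite on $\mathcal W$, and hence so is $\mu_h(pq)$. Thus a unique $w\in\mathcal W$ satisfies $\mu_h(wp)=\ell(p)$ for all $p\in\mathcal W$. Both sides vanish on $h\cP_{m-d}$, so the identity holds on $\cP_m$. As $(h,\ell)\to(g,\mu)$ we have $w\to1$, so $w>0$ on the support. The required design is $w\,d\mu_h$.
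\end{proof}

Positive multiples of regular designs therefore fill an open subset of $\cZ:=\cZ_{2d+1}$. An \emph{open set} of regular designs consists of those lying in a given open subset of $\cZ$. A subset of $\cZ$ is \emph{thin} if it is semialgebraic, invariant under positive scaling of $\ell$, and has empty interior. Its closure then has lower dimension than $\cZ$. A property holds for \emph{generic} regular designs if it holds outside a thin set. By Lemma~\ref{lem:real}, an arbitrarily small displacement and reweighting moves any regular design out of a given thin set.

\begin{lemma}\label{lem:twin}
Let $\mu$ be regular, and suppose $s_\mu$ changes sign at $\theta_0>0$. Every neighborhood of $\theta_0$ contains an open interval of levels $\theta$ at which $(\mu,\theta)$ has a twin with a regular design. For each such $\theta$, the same holds for an open set of regular designs containing $\mu$.
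\end{lemma}

\begin{proof}
Write $\bM(\tau;\theta)=\bM_d[\mu\circ T_{\tau,\theta}]$, with smallest eigenvalue $\lambda(\tau;\theta)$. We first show that
\begin{equation}\label{eq:pd0}
\bM(0;\theta)\succ0\qquad\text{for every regular $\mu$ and every $\theta>0$.}
\end{equation}
Let $p\ne0$ be a null vector. For every $\bz$ in the support of $\bxi$, the polynomial $p(\cdot+\theta\bz)$ vanishes on the support of $\mu$, so it equals $cg$. Leading forms show that $c\ne0$ does not depend on $\bz$. Terms of degree $d-1$ then show that $\bz^\top\nabla g_{[d]}$ does not depend on $\bz$. Since $\bS\succ0$, this forces $\nabla g_{[d]}=0$, which is impossible.

Choose a small open interval $J\ni\theta_0$ and a small $\eta>0$. For $\theta\in J$ and $\theta<\tau<\theta+\eta$, the functional $\mu\circ T_{\tau,\theta}$ is close to $\mu$. If $\lambda(\tau;\theta)=0$, its null vector is close to $\pm g$. Lemma~\ref{lem:real} with $m=2d$ then realizes this functional by a regular design $\mu'$, and $(\mu',\tau)$ is a twin of $(\mu,\theta)$.

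Let $J_\pm$ be the set of $\theta\in J$ such that $\pm\lambda(\tau;\theta)>0$ for some $\tau\in(\theta,\theta+\eta)$. Both sets are open, and both are nonempty by Lemma~\ref{lem:slope}. They cover $J$, because $\det\bM(\cdot;\theta)$ is a nonzero polynomial by \eqref{eq:pd0}. Since $J$ is connected, $J_+\cap J_-$ contains an open interval. For $\theta$ in that interval, $\lambda(\cdot;\theta)$ takes both signs on $(\theta,\theta+\eta)$ and so has a zero there. The two strict signs, and the closeness to $\mu$, persist under small changes of the moments of the design.
\end{proof}

\subsection{Characterization of the Noise Laws}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:noise}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\bH_d\succeq0$.
\item[(b)] For every finite data set, $\hat\lambda$ has exactly one zero in $[0,\infty)$.
\item[(c)] There are no twins.
\end{enumerate}
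If they hold, $\hat\lambda$ is positive before its zero and negative after it. If they fail, then for every $\theta>0$ there is a nonempty open set of regular designs $\mu$ such that $(\mu,\theta)$ has a twin with a regular design on a different surface.
\end{theorem}

\begin{proof}
Assume (a). For any $P$ we have $\lambda(0)\ge0$, while $\lambda(\tau)<0$ for large $\tau$ by \eqref{eq:block}. So $\lambda$ has a zero. By \eqref{eq:mono}, it is positive before that zero and negative after it. Empirical laws give (b). The levels of two twins would be distinct zeros of one function $\lambda$, which gives (c).

Assume that (a) fails, so that $d\ge2$. There is a polynomial $g$ with $g(\mathbf0)=0$ whose nonconstant coefficients make the quadratic form $\bH_d$ negative. This says that $S_{g,1}(\mathbf0)<0$. After a small perturbation, $g$ has degree $d$, is irreducible, and has $\nabla g(\mathbf0)\ne0$. Indeed, with irreducibility taken over $\mathbb C$, these conditions are Zariski open, and $x_1-x_2^d$ satisfies them. Let $\mu$ be normalized surface measure on a small patch around $\mathbf0$. Then $\mu$ is regular and $s_\mu(1)<0$.

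At the true level $1$, Lemma~\ref{lem:slope} gives $\tau_1<1<\tau_2$ with $\lambda(\tau_1)<0<\lambda(\tau_2)$. By the law of large numbers, some finite data set has the same signs. Its function $\hat\lambda$ has a zero in $(\tau_1,\tau_2)$ and another beyond $\tau_2$. Thus (b) fails.

By \eqref{eq:small}, $s_\mu$ changes sign in $(0,1)$. Lemma~\ref{lem:twin} gives a level $\theta$ and a nonempty open set of regular designs with twins. Thus (c) fails.

It remains to separate the surfaces. Suppose a design $(g,\ell)\in\cZ$ has a twin of level $\tau\ne\theta$ on the same surface. Then $\ell$ annihilates
\[
(T_{\tau,\theta}-I)\,g\qquad\text{and}\qquad(T_{\tau,\theta}-I)(x_1g).
\]
For generic $g$, both $\Delta g_{[d]}$ and $\Delta(x_1g_{[d]})$ are nonzero, as $g_{[d]}=x_1^d$ shows. By \eqref{eq:Texp}, the two polynomials then have degrees exactly $d-2$ and $d-1$, so they are independent modulo $g$. For each $\tau$, this confines $\ell$ to codimension two in the fiber over $g$. The union over $\tau$ is thin. Removing the closure of these thin sets leaves a nonempty open set. A dilation of $\R^n$ transfers the conclusion to every $\theta>0$.
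\end{proof}

The vector $\bxi$ is \emph{self-decomposable} if, for each $c\in(0,1)$, it has the law of $c\bxi+\bz_c$ for some $\bz_c$ independent of $\bxi$ \cite{sato}.

\begin{theorem}\label{thm:sd}
If $\bxi$ is self-decomposable, there are no twins in any degree for which Assumption~\ref{as:noise} holds. Conversely, suppose $\bxi$ is centered, $\bS\succ0$, and $\EX[e^{a\|\bxi\|}]<\infty$ for some $a>0$. If there are no twins in any degree, then $\bxi$ is self-decomposable.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to relate self-decomposability to the matrices $\bH_d$. That relation is known in substance. It reflects the representation of Jurek and Vervaat \cite{jv}, and its analogue for free cumulants appears in \cite{hst}. We include an argument.

If $\bxi$ is self-decomposable, the independent summand $\bz_c$ has $2d$ moments, and its cumulants are $(1-c^{|\alpha|})\kappa_\alpha$. As $c\uparrow1$, its nonconstant moments are therefore $(1-c)|\alpha|\kappa_\alpha+O((1-c)^2)$. Hence $\bH_d$ is the limit of the positive semidefinite matrices $(1-c)^{-1}[\EX\bz_c^{\alpha+\beta}]$.

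Conversely, suppose that all $\bH_d\succeq0$, and fix $c\in(0,1)$. By Lemma~\ref{lem:sos}, the functional $\ell(p)=(T_{c,1}p)(\mathbf0)$ is nonnegative on all squares. Its exponential generating series is $m(\mathbf t)/m(c\mathbf t)$, where $m$ is the moment generating function of $\bxi$. The series converges near zero, so $|\ell(\bx^\alpha)|\le C^{|\alpha|}\alpha!$.

Nussbaum's theorem \cite{nussbaum}, \cite[Ch.~14]{schmudgen} states that a functional that is nonnegative on squares is represented by a measure if $\sum_k\ell(x_j^{2k})^{-1/(2k)}=\infty$ for every $j$. Our bound verifies this condition. It also shows that the measure has moment generating function $m(\mathbf t)/m(c\mathbf t)$ near zero. This measure is the law of the required $\bz_c$.
\end{proof}

\subsection{General Feature Functions}

RAIN-FIT also allows trigonometric and exponential features. The positive result extends to them. Let $b_1=1,b_2,\dots,b_N$ be linearly independent real-analytic functions with a translation-invariant span. Suppose that the products $b_ib_j$ are $P$-integrable, and that $T_\tau$ is defined and invertible on their span at the levels considered. Put $\bM(\tau)=[\ell_\tau(b_ib_j)]$.

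\begin{proposition}\label{prop:features}
If $\bxi$ has independent self-decomposable coordinates, then \eqref{eq:mono} holds for these features.
\end{proposition}

\begin{proof}
The vector $\theta\bxi$ has the law of $\tau\bxi+\bz$, where $\bz$ is independent of $\bxi$ and has independent coordinates. Each coordinate of $\bz$ is nondegenerate and infinitely divisible, with an absolutely continuous L\'evy measure \cite[Sec.~15]{sato}. It thus has a Gaussian factor or a compound Poisson factor with absolutely continuous jumps. So the law of $\bz$ has a nonzero absolutely continuous part. The products $b_ib_j$ are integrable under this law, by Fubini's theorem and translation invariance.

Let $\bM(\theta)\succeq0$, and let $p$ be in the span of the features. The function $\phi(\mathbf w)=\ell_\theta(p(\cdot+\mathbf w)^2)$ is analytic and nonnegative, and $\ell_\tau(p^2)=\EX[\phi(\bz)]$. If this expectation is zero, then $\phi\equiv0$. In that case $P(p(\cdot+\mathbf w)^2)=\EX[\phi(\mathbf w+\theta\bxi)]=0$ for all $\mathbf w$, which forces $p=0$.
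\end{proof}

\section{Identification with One More Moment}

We return to monomial features and make no assumption on $\bH_d$. Pearson \cite{pearson} used one extra moment to choose between fitted normal mixtures. In the same spirit, we append the monomials of degree $d+1$ to the rows only:
\[
\bR(\tau)=\big[\ell_\tau(\bx^{\alpha+\beta})\big]_{|\alpha|\le d+1,\ |\beta|\le d}.
\]
This matrix uses moments up to order $2d+1$, and $\bR(\theta)g=0$.

\begin{theorem}\label{thm:repair}
Let Assumption~\ref{as:noise} hold, and fix $\theta>0$. For a generic regular design, $s_\mu(\theta)\ne0$ and $\bR(\tau)$ has full column rank for every $\tau\in[0,\infty)\setminus\{\theta\}$.
\end{theorem}

The proof uses two standard facts \cite[Chs.~6--7]{vdd}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is $C^1$ on a dense open subset.

\begin{proof}
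For $(g,\ell)\in\cZ$, put $\ell_\tau=\ell\circ T_{\tau,\theta}$. We work in the open subset of $\cZ$ on which $\ell(1)>0$, the matrix $\bM_d[\ell]$ has corank one, the matrix $\bM_d[\ell_0]$ is invertible, and
\begin{equation}\label{eq:nondiv}
g_{[d]}\text{ does not divide }Q_g .
\end{equation}
All regular designs satisfy the first three conditions, by \eqref{eq:pd0}. Divisibility in \eqref{eq:nondiv} is a determinantal condition on $g_{[d]}$. It does not hold for $x_1x_2^{d-1}$, as evaluation at $(0,1,0,\dots,0)$ shows. Hence \eqref{eq:nondiv} holds generically. It implies that $g$ does not divide $S_{g,\theta}$, so the set $\{\ell(S_{g,\theta})=0\}$ is thin. This proves the first assertion.

Now consider the pairs $(g,\ell)$ for which some $\tau\in[0,\infty)\setminus\{\theta\}$ and some unit $h\in\cP_d$ satisfy
\begin{equation}\label{eq:false}
\ell_\tau(hp)=0\qquad\text{for all }p\in\cP_{d+1}.
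\end{equation}
This set is semialgebraic and invariant under positive scaling. Suppose it has an interior point. Then $\tau$ and $h$ can be chosen as $C^1$ functions on a nonempty open set $\mathcal U$. Shrinking $\mathcal U$, we may assume that each $\bM_k[\ell_\tau]$, $k\le d$, has constant rank, so that its null space has a $C^1$ basis.

Write $T=T_{\tau,\theta}$, $T'=\partial_\tau T_{\tau,\theta}$ and $\delta=\theta^2-\tau^2\ne0$. Dots denote derivatives along tangent vectors of $\cZ$. At a given point, $z$ denotes a nonzero linear form that does not divide $g_{[d]}$. One exists because $n\ge2$.

\emph{Step 1: the tangent space.} The tangent vectors are the pairs $(\dot g,\dot\ell)$ with $\dot g\perp g$ and
\[
\dot\ell(gp)+\ell(\dot gp)=0\qquad\text{for all }p\in\cP_{d+1}.
\]
Every functional $\dot\ell$ on $\cP_{2d}$ with $\dot\ell(g^2)=0$ occurs as a restriction. Indeed, corank one allows us to solve the equations with $p\in\cP_d$ for $\dot g$. We can then extend $\dot\ell$ to satisfy the others, because $g\cP_{d+1}\cap\cP_{2d}=g\cP_d$.

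At a point of $\mathcal U$, let $\mathcal E$ be the space of $u\in\cP_{2d}$ such that
\[
\dot\ell(Tu)+\dot\tau\,\ell(T'u)=0
\]
for all tangent vectors. If $u\in\mathcal E$ and $\ell(T'u)=0$, then $Tu\in\R g^2$ by the preceding paragraph. Therefore
\begin{equation}\label{eq:E}
\dim\mathcal E\le2,\qquad\text{and $T^{-1}(g^2)\in\mathcal E$ if $\dim\mathcal E=2$.}
\end{equation}
If $q,q'$ are null vectors of the same matrix $\bM_k[\ell_\tau]$, then $qq'\in\mathcal E$. To see this, differentiate $\ell_\tau(qq')=0$ and use $\ell_\tau(\dot qq')=\ell_\tau(q\dot q')=0$.

Two independent null vectors of $\bM_d[\ell_\tau]$ would give three independent products, contradicting \eqref{eq:E}. So $h$ spans that null space. Moreover $\deg h=d$, since otherwise $x_1h$ would be a second null vector by \eqref{eq:false}.

\emph{Step 2: the leading forms agree.} Fix $g$, and move $\ell$ in a direction $\dot\ell$ that vanishes on $\cP_{2d}+g\cP_{d+1}$. This does not change the polynomial $t\mapsto\det\bM_d[\ell_t]$, which is nonzero at $t=0$. By continuity, its root $\tau$ and the unit null vector $h$ stay fixed. Equation \eqref{eq:false} with $p=z^{d+1}$ now gives $\dot\ell(h_{[d]}z^{d+1})=0$. This holds for all such $\dot\ell$, so $g_{[d]}$ divides $h_{[d]}z^{d+1}$ and hence $h_{[d]}$. After rescaling $h$, we have
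\[
h=g+r,\qquad r\in\cP_{d-1},\qquad\text{throughout }\mathcal U .
\]

\emph{Step 3: there is $k\le d-1$ such that $r\in\cP_k$ and $\bM_k[\ell_\tau]$ is invertible throughout $\mathcal U$.} If $\bM_{d-1}[\ell_\tau]$ is invertible, take $k=d-1$. Otherwise $d\ge2$, because $\ell(1)>0$. Let $q\ne0$ be a null vector of that matrix. By \eqref{eq:E}, the polynomials $h^2$ and $q^2$ span $\mathcal E$, and leading forms show that
\[
T^{-1}(g^2)=h^2+c\,q^2
\]
for some scalar $c$. By \eqref{eq:Texp}, the terms of degree $2d-1$ give $r_{[d-1]}=0$. The terms of degree $2d-2$ then give
\[
-\delta\,Q_g\equiv c\,q_{[d-1]}^2\pmod{g_{[d]}} .
\]
By \eqref{eq:nondiv}, $\deg q=d-1$. Hence $\mathcal E$ has no nonzero element of degree below $2d-2$. In particular, $\bM_{d-2}[\ell_\tau]$ has no nonzero null vector, and we take $k=d-2$.

\emph{Step 4: the contradiction.} Fix a point of $\mathcal U$. The space
\[
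\mathcal W=\{p\in\cP_{d+1}:\ \ell_\tau(pq)=0\text{ for all }q\in\cP_k\}
\]
is a complement of $\cP_k$ in $\cP_{d+1}$. So every nonzero form of degree $d$ or $d+1$ is the leading form of an element of $\mathcal W$. Let
\[
\mathcal W_0=\{p\in\mathcal W:\ \ell(T'(hp))=0\}.
\]
For some $m\in\{d,d+1\}$, every nonzero form of degree $m$ is the leading form of an element of $\mathcal W_0$. Indeed, take $m=d$ if $\mathcal W\cap\cP_d\subset\mathcal W_0$. Otherwise take $m=d+1$ and subtract a suitable element of $\mathcal W\cap\cP_d$.

Differentiate \eqref{eq:false} with $g$ and $p\in\mathcal W_0$ fixed:
\[
\dot\ell(T(hp))+\ell_\tau(\dot rp)+\dot\tau\,\ell(T'(hp))=0 .
\]
The last two terms vanish, and $\dot\ell$ is an arbitrary functional annihilating $g\cP_{d+1}$. Hence $g$ divides $T(hp)$, and so it divides
\[
u=T(hp)-gp=rp+(T-I)(hp).
\]
First take $p$ with leading form $z^m$. Then $\deg u\le d+m-1$, so $g_{[d]}$ divides $u_{[d+m-1]}=r_{[d-1]}z^m$. This forces $r_{[d-1]}=0$. Next take $p$ with leading form $g_{[d]}z^{m-d}$. Now $\deg u\le d+m-2$, so $g_{[d]}$ divides
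\[
u_{[d+m-2]}=r_{[d-2]}\,g_{[d]}z^{m-d}+\tfrac{\delta}{2}\Delta\big(g_{[d]}^2z^{m-d}\big)\equiv\delta\,Q_g\,z^{m-d}\pmod{g_{[d]}} .
\]
Here $r_{[-1]}=0$. This contradicts \eqref{eq:nondiv}. The set defined by \eqref{eq:false} is therefore thin.
\end{proof}

\begin{corollary}\label{cor:order}
Fix $\theta>0$. Let $m^*$ be the smallest $m$ such that, for a generic regular design, the moments of $\by$ up to order $m$ determine the level and the surface among all admissible alternatives. Then
\[
m^*=2d\ \text{ if }\bH_d\succeq0,\qquad m^*=2d+1\ \text{ otherwise.}
\]
\end{corollary}

\begin{proof}
An alternative of level $\theta'$ with the same moments up to order $2d+1$ makes $\bR(\theta')$ rank deficient. So $m^*\le2d+1$ by Theorem~\ref{thm:repair}. By Theorem~\ref{thm:main}, order $2d$ suffices exactly when $\bH_d\succeq0$.

To exclude order $2d-1$, take any regular $\mu$. Choose $h$ orthogonal to $\cP_{d-1}$ in $L^2(\mu)$, with a leading form that is close to $g_{[d]}$ but not proportional to it. After normalization, $(h,\mu)\in\cZ_{2d-1}$ is close to $(g,\mu)$. Lemma~\ref{lem:real} gives a design on $\{h=0\}$ with the same moments up to order $2d-1$.
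\end{proof}

\begin{remark}
Genericity cannot be dropped from Theorem~\ref{thm:repair}, since the twins of Example~\ref{ex:circle} agree up to order five.
\end{remark}

\section{Algorithm Convergence Analysis}

Algorithms~\ref{alg:one} and \ref{alg:two} read the data once to form empirical moments. The cost of each later evaluation does not depend on $L$. Algorithm~\ref{alg:two} is the search of \cite{rainfit} applied to the taller matrix.

\begin{algorithm}[ht]
\caption{Level and surface when $\bH_d\succeq0$}\label{alg:one}
\begin{algorithmic}[1]
\State Compute the empirical moments up to order $2d$.
\State Find the unique zero $\hat\theta$ of $\hat\lambda$ by bisection on its sign.
\State Return $\hat\theta$ and a unit null vector $\hat g$ of $\hat\bM(\hat\theta)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Level and surface for any noise law, given $\Theta\ge\theta$}\label{alg:two}
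\begin{algorithmic}[1]
\State Compute the empirical moments up to order $2d+1$.
\State Let $\hat\theta$ minimize $\sigma_{\min}(\hat\bR(\tau))$ over $[0,\Theta]$.
\State Return $\hat\theta$ and a corresponding unit right singular vector $\hat g$.
\end{algorithmic}
\end{algorithm}

We measure the error by
\[
e_L=|\hat\theta-\theta|+\min\{\|\hat g-g\|,\|\hat g+g\|\}.
\]

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:noise} hold, and let $\theta>0$. Then $e_L\to0$ almost surely in each of the following cases:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:one} is used, $\bH_d\succeq0$, and the design is admissible;
\item[(ii)] Algorithm~\ref{alg:two} is used, and the design is regular and generic.
\end{enumerate}
If $\bxi$ has $4d+2$ moments, then in both cases $e_L=O_P(L^{-1/2})$.
\end{theorem}

\begin{proof}
In case (i), put $\Theta=2\theta$. Let $\varepsilon=\sup_{0\le\tau\le\Theta}\|\hat\bR(\tau)-\bR(\tau)\|$, which also bounds the error in $\hat\bM$. It is at most a constant times the largest error in the empirical moments. Hence $\varepsilon\to0$ almost surely, and $\varepsilon=O_P(L^{-1/2})$ under the stronger moment condition. It suffices to prove $e_L\le C\varepsilon$ for small $\varepsilon$.

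In case (i), $\lambda'(\theta)<0$ by Lemma~\ref{lem:slope}, and $|\hat\lambda-\lambda|\le\varepsilon$. So $\hat\lambda$ has a zero within $C\varepsilon$ of $\theta$. By uniqueness, this zero is $\hat\theta$.

In case (ii), $\lambda'(\theta)\ne0$ by Theorem~\ref{thm:repair} and Lemma~\ref{lem:slope}. For $\tau$ near $\theta$, it follows that
\[
\sigma_{\min}(\bR(\tau))\ge\sigma_{\min}(\bM(\tau))=|\lambda(\tau)|\ge c|\tau-\theta| .
\]
By Theorem~\ref{thm:repair} and compactness, $\sigma_{\min}(\bR(\tau))\ge c|\tau-\theta|$ holds on all of $[0,\Theta]$ with a smaller $c>0$. Since $\sigma_{\min}(\hat\bR(\hat\theta))\le\sigma_{\min}(\hat\bR(\theta))\le\varepsilon$, we get $c|\hat\theta-\theta|\le2\varepsilon$.

In both cases $\|\hat\bM(\hat\theta)\hat g\|\le\varepsilon$. As $\bM(\cdot)$ is Lipschitz on $[0,\Theta]$, this gives $\|\bM(\theta)\hat g\|\le C\varepsilon$. The null space of $\bM(\theta)$ is $\R g$, so $\hat g$ is within $C\varepsilon$ of $\pm g$.
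\end{proof}

\section{Results for Standard Noise Laws}

All statements in this section are exact calculations.

\subsection{Checking the Condition}

Suppose the coordinates of $\bxi$ are independent, with common cumulants $\kappa_k$. Mixed cumulants vanish, so $\bH_d\succeq0$ reduces to the Hankel condition
\[
\big[(i+j)\,\kappa_{i+j}\big]_{i,j=1}^{d}\succeq0 .
\]
For $d=2$, it reads $8\kappa_2\kappa_4\ge9\kappa_3^2$.

Gaussian, Laplace, logistic and centered gamma laws are self-decomposable \cite{svh}, so they pass in every degree. Student laws are also self-decomposable, and pass whenever the required moments exist. Every law with $\kappa_4<0$ fails for all $d\ge2$. This includes the uniform law and every finite sum of independent uniform variables, however close to Gaussian it is.

Every bounded noise fails from some degree on. Suppose $|\xi_1|\le b$ and $\bH_d\succeq0$. Applying Lemma~\ref{lem:sos} and \eqref{eq:const} to $p=x_1^d$, with $\tau=0$ and $\theta=1$, gives $b^{2d}\ge\EX[\xi_1^{2d}]\ge d!\,\Sigma_{11}^d$. Therefore $d<e\,b^2/\Sigma_{11}$.

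\subsection{Uniform Noise}

Let $\bxi$ be uniform on $[-1,1]^n$.

\begin{example}[Every ellipsoid has twins]
Here $\kappa_{2d}=2^{2d}B_{2d}/(2d)$, where $B_{2d}$ is a Bernoulli number, so $\kappa_{2d}<0$ for even $d$. Let $a_j$ be the coefficient of $x_j^d$ in $g$. The coefficient of $\theta^{2d}$ in $s_\mu$ is $2d\,\kappa_{2d}\sum_ja_j^2$. If $d$ is even and some $a_j\ne0$, then $s_\mu$ changes sign by \eqref{eq:small}. By Lemma~\ref{lem:twin}, \emph{every} regular design on such a surface has twins on an interval of levels. This covers all ellipses and ellipsoids. For these, the twin lies on another quadric, because $\mu(T_{\tau,\theta}g)=\frac12(\theta^2-\tau^2)\Delta g\ne0$.
\end{example}

\begin{example}[Small relative noise]
For the ellipse $g=x_1^2+x_2^2/A^2-1$ with $A\ge1$, the polynomial $s_\mu(\theta)$ is a positive multiple of
\[
\tfrac23\,\theta^2\mu(\|\nabla g\|^2)-\tfrac8{15}\,\theta^4(1+A^{-4}).
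\]
Since $\|\nabla g\|^2\le4$ on the ellipse, the sign changes below $\sqrt5$, whatever the value of $A$. Twins thus occur at levels that are an arbitrarily small percentage of the size of the object.
\end{example}

\begin{example}[A complete failure of identification]
Let $A,B,C$ be independent and uniform on $\{-4,0,4\}$, $\{-3,3\}$ and $\{-2,2\}$, respectively. Both $A+2\xi_1$ and $B+3\xi_1$ are uniform on $[-6,6]$. Take $x_1=A+C$ and $\theta=2$, with the other coordinates independent and uniform on $[-3,3]$. Alternatively, take $x_1=B+C$ and $\theta=3$, with the other coordinates independent and uniform on $[-2,2]$. The two laws of $\by$ coincide. The designs lie on $x_1\in\{\pm2,\pm6\}$ and $x_1\in\{\pm1,\pm5\}$, and both are admissible for $d=4$. No method can distinguish these reducible quartics.
\end{example}

These examples do not contradict the experiment in \cite{rainfit}. For a fixed admissible design and a sufficiently small positive level, \eqref{eq:small} and Lemma~\ref{lem:slope} show that the true level is an isolated zero of $\sigma_{\min}(\bM(\tau))$.

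\section{Conclusion}

For monomial features, the compensated moment matrix determines the noise level for all admissible designs exactly when $\bH_d\succeq0$. Among noise laws with an exponential moment, the self-decomposable ones are exactly those that meet this condition in every degree. When the condition fails, the ambiguity occupies an open set, and moments of order $2d+1$ remove it generically. Two questions remain open here: the smallest order that works for every regular design, and the order needed when the noise law has several unknown parameters.

\end{document}
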